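# Optimal Markovian Couplings of Lévy-type Processes for General Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two Markov processes and a cost $c$, Chen's optimal Markovian coupling problem asks for a Markovian coupling that minimizes the initial growth rate of the expected cost at all starting points at once. Kang and Lim solved it for Lévy processes and the quadratic cost, and Lim and Ooi showed that their solution is also optimal among immersion couplings. We remove both translation invariance and the quadratic structure. For two Lévy-type processes with measurable characteristics, and any $C^2$ cost compatible with their moments, we construct a strong Markov coupling whose generator minimizes the drift of the cost at every point. It is locally optimal among immersion couplings, and strong duality holds at all pairs of Lebesgue points of the characteristics. For Lévy processes we obtain existence and strong duality everywhere for the cost $|x-y|^p$, for every $p>0$. For $p\ge1$, an optimal Feller coupling, or a coupling of minimal growth, exists for all Lévy pairs if and only if $p=2$ or $d=1$. An optimality gap can open at a non-Lebesgue point, or for a $C^{1,1}$ cost.

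## 1. Introduction

To couple two probability laws is to realize them on one probability space, where they can be compared sample by sample. When the discrepancy between samples is measured by a cost $c(x,y)$, optimal transport provides a coupling of least expected cost. For two Markov processes this can be done at each fixed time, but the resulting plans are usually not the transition laws of a joint Markov process. Arguments based on generators and Grönwall's inequality need a *Markovian* coupling.

Chen [3] proposed to optimize such couplings infinitesimally. A coupling with generator $\mathcal J_*$ is *$c$-optimal* if
$$\mathcal J_*c(x,y)=\inf_{\mathcal J}\mathcal Jc(x,y)\qquad\text{for all }(x,y),$$
where $\mathcal J$ runs over coupling generators. The first question is whether such a coupling exists. The second, which Kang and Lim [9] call the *optimality gap problem*, is whether the optimal rate agrees with the derivative of the unconstrained transport cost and with a Kantorovich-type dual value.

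Kang and Lim answered both questions for Lévy processes and $c=\frac12|x-y|^2$. Lim and Ooi [16] then enlarged the class of competitors to all immersion couplings. In that setting one Lévy generator is a minimizer at every point, so the optimal process exists automatically. For other costs, or for state-dependent characteristics, the minimizer depends on $(x,y)$. It can be degenerate, non-unique and discontinuous, and it is not clear that it generates any process. General powers of the distance and Lévy-type generators are listed as open directions in [9, §2.9], and the latter again in [16, §1].

This paper treats both directions. We prove existence and strong duality for Lévy-type processes and general costs, and we determine for which $p$ and $d$ the stronger conclusions of the quadratic theory survive. The results are Theorems 2.6, 2.7 and 2.10 and Proposition 2.9.

### List of symbols and notations

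| Symbol | Meaning |
|---|---|
| $z=(x,y)$, $Z=(X,Y)$ | point of $\mathbb R^{2d}$, coupled process |
| $\varphi\oplus\psi$, $\langle\mu,f\rangle$ | $\varphi(x)+\psi(y)$, $\int f\,d\mu$ |
| $\Gamma(\pi,\rho)$, $\mathcal C_c(\pi,\rho)$ | couplings of two laws, optimal transport cost |
| $\mathcal G_p^\Lambda$, $\Gamma^\Lambda(\mathcal A,\mathcal B)$ | Lévy generators with finite $p$-th moment, Lévy couplings |
| $\omega_c^\pm,\ \omega_c',\ \theta_c,\ \theta_c^\Lambda$ | pointwise, dual, Markovian and Lévy transport derivatives |

## 2. Framework, Problems, and Main Results

### 2.1. Notations and Lévy generators

Fix $p\ge0$. On each Euclidean space choose a smooth $\chi$ with $1_{B_1}\le\chi\le1_{B_2}$, put $\chi_R=\chi(\cdot/R)$, and set
$$V(u)=(1+|u|^2)^{p/2},\qquad V_R=(1-\chi_R)V,\qquad W(u)=\chi(u)|u|^2+(1-\chi(u))V(u).$$
Let $\mathcal T$ be the space of smooth functions that are $O(V)$ together with their first and second derivatives.

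The Lévy generator with triplet $(\kappa,\alpha,\mu)$ is
$$\mathcal Lf(x)=\kappa\cdot\nabla f(x)+\tfrac12\operatorname{tr}(\alpha D^2f(x))+\int\big[f(x+u)-f(x)-\chi(u)\,u\cdot\nabla f(x)\big]\mu(du).$$
We write $\mathcal L\in\mathcal G_p^\Lambda$ if $\|\mathcal L\|:=|\kappa|+\operatorname{tr}\alpha+\langle\mu,W\rangle<\infty$. Then $\mathcal Lf(x)$ is defined whenever $f$ is continuous, $O(V)$, and $C^2$ near $x$.

We write $\mathcal L_n\to\mathcal L$ if $\kappa_n\to\kappa$, $\alpha_n\to\alpha$, and $W\mu_n\to W\mu$ weakly. This convergence is induced by a bounded separable metric $\mathsf d$.

For $\mathcal A,\mathcal B\in\mathcal G_p^\Lambda(\mathbb R^d)$, let $\Gamma^\Lambda(\mathcal A,\mathcal B)$ be the set of $\mathcal L\in\mathcal G_p^\Lambda(\mathbb R^{2d})$ with $\mathcal L(\varphi\oplus\psi)=\mathcal A\varphi\oplus\mathcal B\psi$ for all $\varphi,\psi\in\mathcal T$. These generate the Lévy couplings of the two processes, the independent coupling among them.

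### 2.2. Lévy-type processes and regular points

**Definition 2.1.** Let $X$ be a conservative càdlàg Markov process on $\mathbb R^d$, with laws $\mathbb P^x$ and a semigroup $P_t$ preserving $C_b$. Let $x\mapsto\mathcal A(x)\in\mathcal G_p^\Lambda$ be Borel, with $\|\mathcal A(x)\|$ locally bounded, and write $\mathcal A\varphi(x)=(\mathcal A(x)\varphi)(x)$. We call $X$ a *Lévy-type process with coefficients $\mathcal A(\cdot)$* if:

- **(A1)** for $\varphi\in C_c^\infty$, the function $\mathcal A\varphi$ is bounded and $\varphi(X_t)-\int_0^t\mathcal A\varphi(X_s)ds$ is a martingale under every $\mathbb P^x$;
- **(A2)** $\mathcal AV\le KV$ for some $K\ge0$.

We assume no ellipticity, no continuity of the coefficients, and no uniqueness for the martingale problem. Every Lévy process with finite $p$-th moment qualifies. For $p=0$, condition (A2) is void, and every conservative Feller process with $C_c^\infty$ in its domain and no killing term qualifies [2, §2.3].

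**Definition 2.2.** Put
$$\mathsf d_{\mathcal A}(x,x')=1\wedge|x-x'|+\mathsf d(\mathcal A(x),\mathcal A(x')),\qquad e_h^{\mathcal A}(x)=\frac1h\int_0^h\mathbb E^x\,\mathsf d_{\mathcal A}(X_s,x)\,ds.$$
A point $x$ is *regular* if $e_h^{\mathcal A}(x)\to0$ as $h\searrow0$. A sequence $(h_n,x_n)$ *approaches $x$ regularly* if $h_n\to0$, $\mathsf d_{\mathcal A}(x_n,x)\to0$ and $e^{\mathcal A}_{h_n}(x_n)\to0$.

The metric $\mathsf d_{\mathcal A}$ is separable and has the usual Borel sets. Regular points are the Lebesgue points of the coefficients along the process. They include all continuity points of $\mathcal A(\cdot)$, and the process spends no time outside them (Lemma 4.3).

Throughout, $Y$ is a second Lévy-type process, with laws $\mathbb Q^y$, semigroup $Q_t$ and coefficients $\mathcal B(\cdot)$. For $z=(x,y)$, regularity and regular approach are understood coordinatewise.

### 2.3. Couplings and transport derivatives

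A *Markovian coupling* is a semigroup $T_t$ of Borel probability kernels on $\mathbb R^{2d}$ with $\delta_zT_t\in\Gamma(\delta_xP_t,\delta_yQ_t)$. An *immersion coupling* is a càdlàg process $Z=(X,Y)$ with a deterministic starting point, adapted to a filtration $(\mathcal F_t)$, such that
$$\mathbf E[\varphi(X_t)\mid\mathcal F_s]=P_{t-s}\varphi(X_s),\qquad \mathbf E[\varphi(Y_t)\mid\mathcal F_s]=Q_{t-s}\varphi(Y_s)$$
for $s\le t$ and $\varphi\in C_c^\infty$. We pass to the usual augmentation when using exit times or the Doob–Meyer theorem.

A *cost* is a continuous function $c=O(V)$ on $\mathbb R^{2d}$. We fix an open set $G$ on which $c$ is $C^2$.

**Definition 2.3** (cf. [9, 16]). Let $\omega_c^+(z)$ and $\omega_c^-(z)$ be the upper and lower limits of $t^{-1}[\mathcal C_c(\delta_xP_t,\delta_yQ_t)-c(z)]$ as $t\searrow0$. Set
$$\theta_c(z)=\inf_T\ \liminf_{t\searrow0}\frac{T_tc(z)-c(z)}t,$$
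where $T$ runs over Markovian couplings, and
$$\omega_c'(z)=\sup\{\mathcal A\varphi(x)+\mathcal B\psi(y):\ \varphi,\psi\in\mathcal T,\ c-\varphi\oplus\psi\text{ has a global minimum at }z\}.$$
For $z\in G$ and Lévy generators $\mathcal A_0,\mathcal B_0$, set
$$\theta_c^\Lambda(z;\mathcal A_0,\mathcal B_0)=\inf_{\mathcal L\in\Gamma^\Lambda(\mathcal A_0,\mathcal B_0)}\mathcal Lc(z),\qquad\theta_c^\Lambda(z)=\theta_c^\Lambda(z;\mathcal A(x),\mathcal B(y)).$$

Clearly $\omega_c^-\le\min\{\omega_c^+,\theta_c\}$. A Markovian coupling $T^*$ is *$c$-optimal* if $t^{-1}(T_t^*c-c)\to\theta_c$ pointwise. It has *minimal growth* if $T_t^*c\le T_tc$ for all $t$ and all Markovian couplings $T$.

**Problem 2.4.** Is there a Markovian coupling that minimizes the drift of $c$ at all points simultaneously?

**Problem 2.5.** Do $\omega_c'$, $\omega_c^\pm$ and $\theta_c$ coincide?

### 2.4. Existing results

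Chen and Li [4] and Chen [3] treated diffusions with certain radial costs, and Zhang [25] treated Markov jump processes. Optimality for concave costs and particular Lévy noises is studied in [11, 15]. The time derivative of the transport cost was computed by Veysseire [23] for diffusions on manifolds, and by Alfonsi, Corbetta and Jourdain [1] for processes with bounded jump rates. Transport between Lévy measures appears in [7, 12].

The closest results concern Lévy processes with finite second moments and $c_2=\frac12|x-y|^2$. Kang and Lim [9, Theorems 2.28 and 2.31] prove that some Lévy coupling is $c_2$-optimal and has minimal growth, and that there is no optimality gap. Lim and Ooi [16, Theorem 2.10] prove that this coupling is globally optimal among immersion couplings. They also prove local optimality: $c_2(Z_t)$ minus the integral of the optimal rate is a martingale under this coupling and a submartingale under every immersion coupling.

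### 2.5. Optimal couplings and strong duality for Lévy-type generators

**Theorem 2.6 (Existence of optimal Markovian couplings).** *Let $X,Y$ be Lévy-type processes, and let the cost $c$ be $C^2$ on the open set $G$. There exist a càdlàg strong Markov coupling $\{\mathbf P_*^z\}$, with semigroup $T^*$, and generators $\mathcal J_*(z)\in\Gamma^\Lambda(\mathcal A(x),\mathcal B(y))$ with the following properties.*

*(i) For $f\in C_c^\infty(\mathbb R^{2d})$, the function $\mathcal J_*f$ is bounded and Borel, and $f(Z_t)-\int_0^t\mathcal J_*f(Z_s)ds$ is a martingale under every $\mathbf P_*^z$.*

*(ii) $\mathcal J_*c=\theta_c^\Lambda=\omega_c'$ at every point of $G$.*

*(iii) Let $\tau$ be the exit time from a bounded open set $O$ with $\bar O\subset G$. Then*
$$c(Z_{t\wedge\tau})-\int_0^{t\wedge\tau}\theta_c^\Lambda(Z_s)\,ds$$
*is a martingale under every $\mathbf P_*^z$ and a submartingale under every immersion coupling.*

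*(iv) If the two processes and their coefficients coincide, and $G$ does not meet the diagonal, then $X=Y$ almost surely under $\mathbf P_*^{(x,x)}$.*

**Theorem 2.7 (Strong duality).** *For the same coupling and every regular $z\in G$,*
$$\lim_{t\searrow0}\frac{T_t^*c(z)-c(z)}t=\theta_c(z)=\omega_c^+(z)=\omega_c^-(z)=\omega_c'(z).\tag{2.1}$$
*If $\mathcal A(\cdot)$ and $\mathcal B(\cdot)$ are continuous, then (2.1) holds on all of $G$, the common value is continuous, and the limit is locally uniform.*

**Remark 2.8.** For $G=\mathbb R^{2d}$, part (iii) is the localized form of the local optimality in [16]. Part (iv) covers two copies of one process and costs $\phi(|x-y|)\ge0$ with $\phi(0)=0$ and $\phi\in C^2(0,\infty)$, concave ones included. For these, $T^*$ is optimal on the diagonal as well.

Neither hypothesis of Theorem 2.7 can be dropped.

**Proposition 2.9.** *(i) There are Feller generators on $\mathbb R$, with $C_c^\infty$ in their domains and satisfying Definition 2.1 with $p=2$, such that at the origin*
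$$\omega_{c_2}'=0,\qquad\omega_{c_2}^\pm=1-\sqrt{2/\pi},\qquad\theta_{c_2}=1.$$

*(ii) For two planar Brownian motions there is a cost $c\ge0$ with Lipschitz gradient such that $\omega_c^\pm(0)=0$ and $\theta_c(0)\ge\frac18$.*

### 2.6. Power costs for Lévy generators

Let $c_p(x,y)=\frac1p|x-y|^p$. For $p<2$ this cost is not $C^2$ on the diagonal.

**Theorem 2.10.** *(i) Let $p>0$ and $\mathcal A,\mathcal B\in\mathcal G_p^\Lambda(\mathbb R^d)$. There is a strong Markov coupling for which (2.1) holds with $c=c_p$ at every $z\in\mathbb R^{2d}$. If $p<2$, the value may be $+\infty$ on the diagonal. At each single point, the value is also attained by a Lévy coupling.*

*(ii) For $p\ge1$ and $d\ge1$ the following are equivalent:*

- *(a) every pair in $\mathcal G_p^\Lambda(\mathbb R^d)$ has a $c_p$-optimal Feller coupling;*
- *(b) every such pair has a Markovian coupling of minimal growth for $c_p$;*
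- *(c) $p=2$ or $d=1$.*

*In case (c), one Lévy coupling has both properties.*

**Remark 2.11.** In [9], $\theta_c$ is an infimum over Feller couplings. By the last sentence of (i), the two definitions agree in Theorem 2.10. By (ii), the passage from Feller to strong Markov couplings in Theorem 2.6 is unavoidable. For state-dependent coefficients we do not claim that the two infima agree.

### 2.7. Discussion, methods of proof, and organization

We do not try to solve the martingale problem for a prescribed field of minimizers. We iterate optimal transport plans over short time steps, pass to the limit, select a Markov process, and only then identify its generator. Short-time optimal plans were used in related ways in [18, 22, 25].

Two points make this work. First, Lemma 4.4 lifts any Lévy coupling of the frozen generators to a coupling of the true transition laws. Its splitting into a Gaussian part and rare large jumps is related to that in [17]. Second, our approximations have exactly the right marginals, so Lusin's theorem replaces continuity of the coefficients. This device comes from the theory of stable convergence [8].

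The selection procedure is Krylov's [13]; see [21, Chapter 12], and [14] for Lévy-type operators. Duality is proved by a Hahn–Banach argument in the manner of Strassen [20]. A minimax proof for the quadratic cost is given in [16].

Section 3 solves the problem at a fixed point, and Section 4 computes small-time asymptotics. Section 5 proves Theorems 2.6 and 2.7, Section 6 proves Theorem 2.10, and Section 7 proves Proposition 2.9. Appendix A contains the Markov selection.

## 3. Lévy Couplings and Duality at a Fixed Point

In this section $\mathcal A,\mathcal B$ are Lévy generators. On $\mathbb R^{2d}$ we have, with $C$ independent of $R\ge1$,
$$V\le C\,V\oplus V,\qquad W\le C\,W\oplus W,\qquad V_{4R}\le C\,V_R\oplus V_R.\tag{3.1}$$

Let $\mathcal E$ be the space of continuous $O(V)$ functions that are $C^2$ near the origin. If $F\in\mathcal E$ and $|F|\le MV$, then for all $\varepsilon>0$ and $R\ge1$ there is $F'\in C_c^\infty$ with
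$$|F-F'|\le\varepsilon W+MV_R.\tag{3.2}$$
To see this, subtract from $\chi_RF$ the product of $\chi$ and the second-order Taylor polynomial of $F$. The remainder is compactly supported and $o(|u|^2)$ at $0$. Cut it off near $0$ and mollify.

### 3.1. Weak convergence and compactness

Call a linear functional $\ell$ on $\mathcal E$ *almost positive* if $\ell F\ge0$ whenever $F$ has a global minimum at $0$. Then $\ell1=0$, and $|\ell F|\le\ell H$ whenever $|F|\le H\in\mathcal E$ and $H(0)=0$.

**Lemma 3.1.** *If $\ell$ is almost positive and $\ell V_R\to0$, then $\ell F=\mathcal LF(0)$ on $\mathcal E$ for some $\mathcal L\in\mathcal G_p^\Lambda$.*

*Proof.* By Courrège's theorem [2, Theorem 2.21], a linear functional on $C_c^\infty$ that is nonpositive whenever $F(0)=\sup F\ge0$ has the form $\mathcal LF(0)-kF(0)$, with $\mathcal L$ a Lévy generator and $k\ge0$. This applies to $\ell$. Since $\langle\mu,\chi_RW\rangle\le\ell(\chi_RW)\le\ell W$, we have $\mathcal L\in\mathcal G_p^\Lambda$. By (3.2) the representation extends to $\mathcal E$, and $F=1$ gives $k=0$. ∎

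We write $\mathcal L_n\rightharpoonup\mathcal L$, and speak of *weak convergence*, if
$$\mathcal L_nF(0)\to\mathcal LF(0)\ \text{ for all }F\in C_c^\infty,\qquad\lim_{R\to\infty}\limsup_n\mathcal L_nV_R(0)=0.$$
Convergence in $\mathsf d$ implies weak convergence. The converse fails, since small jumps may converge weakly to a diffusion.

**Lemma 3.2.** *(i) If $\mathcal L_n\rightharpoonup\mathcal L$, $z_n\to z$ and $f(z+\cdot)\in\mathcal E$, then $\mathcal L_nf(z_n)\to\mathcal Lf(z)$.*

*(ii) If $\mathcal A_n\rightharpoonup\mathcal A$, $\mathcal B_n\rightharpoonup\mathcal B$ and $\mathcal L_n\in\Gamma^\Lambda(\mathcal A_n,\mathcal B_n)$, then a subsequence of $\mathcal L_n$ converges weakly to an element of $\Gamma^\Lambda(\mathcal A,\mathcal B)$.*

*Proof.* (i) Since $W=\chi_RW+V_R$ for $R\ge2$, the sequence $\mathcal L_nW(0)$ is bounded. Hence (3.2) gives $\mathcal L_nf(z)\to\mathcal Lf(z)$. Next write
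$$f(z_n+u)-f(z+u)=a_n+\chi(u)\,b_n\cdot u+E_n(u),$$
where $a_n=f(z_n)-f(z)$ and $b_n=\nabla f(z_n)-\nabla f(z)\to0$. There is $M$ such that, for any $\varepsilon$ and $R$, we have $|E_n|\le\varepsilon W+MV_R$ for large $n$. Thus $\mathcal L_nf(z_n)-\mathcal L_nf(z)\to0$.

(ii) By (3.1), $\mathcal L_nW(0)$ is bounded and $\lim_R\limsup_n\mathcal L_nV_R(0)=0$. A function $F\in C_c^\infty(\mathbb R^{2d})$ differs from
$$F(0)+\chi(u)\,u\cdot\nabla_uF(0)+\chi(v)\,v\cdot\nabla_vF(0)$$
by at most $C\|F\|_{C^2}W$. By the marginal condition, $|\mathcal L_nF(0)|\le C\|F\|_{C^2}$ uniformly in $n$. A diagonal subsequence therefore converges on $C_c^\infty$, and by (3.2) on $\mathcal E$. Lemma 3.1 applies to the limit, and (i) identifies its marginals. ∎

### 3.2. Duality

**Proposition 3.3.** *For $z\in G$, the infimum defining $\theta_c^\Lambda(z;\mathcal A,\mathcal B)$ is attained and equals $\omega_c'(z)$.*

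*Proof.* By translation assume $z=0$. For $F\in\mathcal E$, let $N(F)=\omega_F'(0)$. Admissible pairs exist: take $\varphi(u)=\chi(u)u\cdot\nabla_uF(0)-MW(u)$, and $\psi$ likewise, with $M$ large. Almost positivity gives
$$N(F)\le\mathcal LF(0)\qquad\text{for all }\mathcal L\in\Gamma^\Lambda(\mathcal A,\mathcal B).\tag{3.3}$$
So $N$ is finite. It is also superadditive and positively homogeneous. By the Hahn–Banach theorem there is a linear $\ell\ge N$ on $\mathcal E$ with $\ell c=N(c)$.

Applying $\ell\ge N$ to $\pm(\varphi\oplus\psi)$ gives $\ell(\varphi\oplus\psi)=\mathcal A\varphi(0)+\mathcal B\psi(0)$ for $\varphi,\psi\in\mathcal T$. If $F$ is minimal at $0$, the zero pair is admissible, so $\ell F\ge0$. Then (3.1) gives $\ell V_R\to0$. By Lemma 3.1, $\ell$ is given by some $\mathcal L\in\Gamma^\Lambda(\mathcal A,\mathcal B)$, and this $\mathcal L$ achieves equality in (3.3) for $F=c$. ∎

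Let $\mathcal K(z;\mathcal A,\mathcal B)$ be the set of minimizers if $z\in G$, and all of $\Gamma^\Lambda(\mathcal A,\mathcal B)$ if $z\notin G$. It is nonempty, convex and weakly sequentially compact. For $f\in C_c^\infty(\mathbb R^{2d})$ put
$$g_f(z;\mathcal A,\mathcal B)=\max\{\mathcal Lf(z):\mathcal L\in\mathcal K(z;\mathcal A,\mathcal B)\}.$$

## 4. Small-Time Asymptotics of the Transport Cost

### 4.1. Freezing the coefficients

We record three consequences of Definition 2.1. First,
$$\|\mathcal A\varphi\|_\infty\le C_R\|\varphi\|_{C^2}\qquad\text{for }\varphi\in C_c^\infty(B_R).\tag{4.1}$$
For $|x|\le2R$ this is local boundedness. For $|x|>2R$ it follows from $|\mathcal A\varphi(x)|\le\|\varphi\|_\infty\mathcal A\chi_R(x)$. Second,
$$P_tV\le e^{Kt}V,\qquad P_tV_R\le V_R+\int_0^tP_s(\mathcal AV_R)^+ds,\qquad(\mathcal AV_R)^+\le C_RV.\tag{4.2}$$
The last bound is immediate from (A1) and (A2). For the other two, apply (A1) to $\chi_NV$ and $\chi_NV_R$, stopped on leaving $B_k$ with $k<N$. On $B_k$, the cutoff can only decrease the generator. Let $N\to\infty$, use Grönwall's lemma for $V$, and let $k\to\infty$ with Fatou's lemma. Third, optional stopping for a bump function gives
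$$\mathbb P^{x'}\big(X\text{ leaves }B_r(x)\text{ by time }h\big)\le C_{x,r}\,h\qquad\text{if }|x'-x|\le r/2.\tag{4.3}$$

For a law $\pi$ with $\langle\pi,V\rangle<\infty$, let $[\pi/h]$ denote the compound Poisson generator $f\mapsto h^{-1}\int[f(\cdot+u)-f]\,\pi(du)$.

**Definition 4.1.** Let $h_n\to0$. Laws $\pi_n$ are *tangent* to $\mathcal L\in\mathcal G_p^\Lambda$ at scale $h_n$ if $[\pi_n/h_n]\rightharpoonup\mathcal L$ and the image of $\pi_n$ under $u\mapsto u/\sqrt{h_n}$ converges weakly to $\mathcal N(0,\alpha)$. Here $\alpha$ is the diffusion matrix of $\mathcal L$.

**Lemma 4.2.** *(i) If $(h_n,x_n)$ approaches $x$ regularly, the laws $\pi_n$ of $X_{h_n}-x_n$ under $\mathbb P^{x_n}$ are tangent to $\mathcal A(x)$.*

*(ii) If $\mathcal L_n\to\mathcal L$ and $h_n\to0$, the laws $\delta_0e^{h_n\mathcal L_n}$ are tangent to $\mathcal L$.*

*Proof.* (i) Let $\xi_n$ be the position of $X$, started at $x_n$, at an independent uniform time in $[0,h_n]$. Then $\mathsf d_{\mathcal A}(\xi_n,x)\to0$ in probability. By (4.2), $\limsup\mathbb EV(\xi_n)\le V(x)$, so $V(\xi_n)\to V(x)$ in $L^1$. For $F\in C_c^\infty$, (A1), (4.1) and Lemma 3.2(i) give
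$$[\pi_n/h_n]F(0)=\mathbb E\big[(\mathcal A(\xi_n)F)(\xi_n-x_n)\big]\to(\mathcal A(x)F)(0).$$
For $R>\sup|x_n|$ we have $V_{3R}(\cdot-x_n)\le CV_R$, with $C$ independent of $n$ and $R$. By (4.2) and uniform integrability,
$$\limsup_n\,[\pi_n/h_n]V_{3R}(0)\le C\lim_n\mathbb E(\mathcal AV_R)^+(\xi_n)=C\,\mathcal AV_R(x).$$
This tends to $0$ as $R\to\infty$. Thus $[\pi_n/h_n]\rightharpoonup\mathcal A(x)$.

For the Gaussian limit, define $\Psi_{\mathcal L}(\lambda)=(\mathcal Le^{i\lambda\cdot})(0)$. Fix $\lambda$ and put $a=\frac12\lambda^\top\alpha(x)\lambda$. For $h\le1$, the jump integrand in $h\Psi_{\mathcal A(x')}(\lambda/\sqrt h)$ is bounded by $C_\lambda\min\{|u|^2,\sqrt h\}$. Hence $h\Psi_{\mathcal A(x')}(\lambda/\sqrt h)$ is bounded for $x'\in B_1(x)$, and tends to $-a$ as $h\to0$ and $\mathsf d_{\mathcal A}(x',x)\to0$.

Let $\tau$ be the exit time from $B_1(x)$. By a cutoff, (A1) stopped at $\tau$ extends to complex exponentials. With $\tau_n=\tau\wedge h_n$, integration by parts gives
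$$\Big|\mathbb E^{x_n}e^{a\tau_n/h_n+i\lambda\cdot(X_{\tau_n}-x_n)/\sqrt{h_n}}-1\Big|\le e^a\,\mathbb E\Big[1_{B_1(x)}(\xi_n)\big|a+h_n\Psi_{\mathcal A(\xi_n)}(\lambda/\sqrt{h_n})\big|\Big]\to0.$$
By (4.3), $\tau_n=h_n$ with probability tending to one. So the rescaled characteristic functions converge to $e^{-a}$.

(ii) The constants in (4.1)–(4.3) are uniform in $n$, because $\sup\|\mathcal L_n\|<\infty$. The same proof applies, with $x_n=x=0$ and $\mathcal L_n$ in place of $\mathcal A(\xi_n)$. ∎

**Lemma 4.3.** *Fix $x$. For almost every $t$, the point $X_t$ is $\mathbb P^x$-a.s. regular. For all $T,\varepsilon>0$ there is a compact set $F$ with $\int_0^T\mathbb P^x(X_t\notin F)dt<\varepsilon$, on which $\mathcal A(\cdot)$ is continuous and $e_h^{\mathcal A}\to0$ uniformly.*

*Proof.* Fix a path and apply Lebesgue's differentiation theorem to $s\mapsto\mathsf d_{\mathcal A}(X_s,x_i)$, where $\{x_i\}$ is countable and $\mathsf d_{\mathcal A}$-dense. It follows that $h^{-1}\int_t^{t+h}\mathsf d_{\mathcal A}(X_s,X_t)ds\to0$ for almost every $t$. By Fubini's theorem, for almost every $t$ this holds almost surely. The Markov property at $t$ and bounded convergence give the first claim. The second follows from the theorems of Lusin and Egorov for the measure $\int_0^T\delta_xP_t\,dt$. ∎

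### 4.2. Lifting Lévy couplings

**Lemma 4.4.** *Let $\pi_n,\rho_n$ be tangent to Lévy generators $\mathcal A,\mathcal B$ at scale $h_n$. For every $\mathcal L\in\Gamma^\Lambda(\mathcal A,\mathcal B)$ there are $\gamma_n\in\Gamma(\pi_n,\rho_n)$ with $[\gamma_n/h_n]\rightharpoonup\mathcal L$.*

*Proof. Step 1.* We show that two sequences $\pi_n,\pi_n'$ tangent to $\mathcal A$ have couplings $(\xi_n,\xi_n')$ with
$$\mathbb E\big[1\wedge|\xi_n-\xi_n'|^2\big]=o(h_n).\tag{4.4}$$
Let $(\kappa,\alpha,\mu)$ be the triplet of $\mathcal A$. Take $r\in(0,1)$ with $\mu(\partial B_r)=0$, and put $m_r=\int_{B_r}|u|^2d\mu$. Lemma 3.2(i) gives
$$h_n^{-1}\pi_n|_{B_r^c}\to\mu|_{B_r^c}\ \text{ weakly},\qquad h_n^{-1}\int_{B_r}|u|^2d\pi_n\to\operatorname{tr}\alpha+m_r,$$
and the same holds for $\pi_n'$. We build a coupling from three pieces.

First, couple the normalized restrictions to $B_r^c$ optimally, with weight $\pi_n(B_r^c)\wedge\pi_n'(B_r^c)=O(h_n)$. If $\mu(B_r^c)=0$, this weight is $o(h_n)$. Otherwise the two normalized restrictions have the same weak limit. In both cases the cost is $o(h_n)$.

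Second, couple the normalized restrictions to $B_r$ optimally, with weight $\pi_n(B_r)\wedge\pi_n'(B_r)$. After division by $\sqrt{h_n}$, either restriction can be realized as a variable $\zeta_n\to\zeta\sim\mathcal N(0,\alpha)$ almost surely, with $\mathbb E|\zeta_n|^2\to\operatorname{tr}\alpha+m_r$. Then $\zeta_n\to\zeta$ weakly in $L^2$, so $\mathbb E|\zeta_n-\zeta|^2\to m_r$. By the triangle inequality for the quadratic Wasserstein distance, this piece costs at most $(4m_r+o(1))h_n$.

Third, the remainders have mass $|\pi_n(B_r^c)-\pi_n'(B_r^c)|=o(h_n)$, and we couple them arbitrarily. Since $m_r\to0$ as $r\to0$, the optimal couplings satisfy (4.4).

*Step 2.* Let $(\xi_n',\eta_n')$ have law $\gamma_n'=\delta_0e^{h_n\mathcal L}$. By Lemma 4.2(ii), $[\gamma_n'/h_n]\rightharpoonup\mathcal L$, and the marginals of $\gamma_n'$ are tangent to $\mathcal A$ and $\mathcal B$. Step 1 and the gluing lemma provide $\xi_n\sim\pi_n$ and $\eta_n\sim\rho_n$ on the same space, such that (4.4) holds for both $(\xi_n,\xi_n')$ and $(\eta_n,\eta_n')$. Let $\gamma_n$ be the law of $(\xi_n,\eta_n)$.

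For $F\in C_c^\infty(\mathbb R^{2d})$ put $\tilde F(u,v)=F(u,v)-F(u,0)-F(0,v)+F(0,0)$. Then
$$|\tilde F(u,v)-\tilde F(u',v)|\le C\,(1\wedge|u-u'|)\,(1\wedge|v|),$$
and symmetrically in the second variable. For each of the four random vectors, the expectation of $1\wedge|\cdot|^2$ is $O(h_n)$. By Cauchy–Schwarz, $\langle\gamma_n-\gamma_n',\tilde F\rangle=o(h_n)$. Tangency of the marginals gives $\langle\gamma_n-\gamma_n',F-\tilde F\rangle=o(h_n)$. Hence $[\gamma_n/h_n]F(0)\to\mathcal LF(0)$. The tail condition follows from (3.1). ∎

**Proposition 4.5.** *(i) Let $\pi_n,\rho_n$ be as in Lemma 4.4, let $z_n\to z$, and let $\gamma_n\in\Gamma(\pi_n,\rho_n)$ be optimal for $c(z_n+\cdot)$. Then every subsequence of $[\gamma_n/h_n]$ has a weak limit point, and all limit points lie in $\mathcal K(z;\mathcal A,\mathcal B)$. If $z\in G$, then $[\gamma_n/h_n]c(z_n)\to\theta_c^\Lambda(z;\mathcal A,\mathcal B)$.*

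*(ii) With the metric $\mathsf d$ on generators, $\theta_c^\Lambda$ is continuous on $G\times\mathcal G_p^\Lambda\times\mathcal G_p^\Lambda$, and $g_f$ is upper semicontinuous on $\mathbb R^{2d}\times\mathcal G_p^\Lambda\times\mathcal G_p^\Lambda$.*

*Proof.* (i) By Lemma 3.2(ii), limit points $\mathcal L'$ exist and lie in $\Gamma^\Lambda(\mathcal A,\mathcal B)$. Suppose $z\in G$. Compare $\gamma_n$ with the lift of an arbitrary $\mathcal L\in\Gamma^\Lambda(\mathcal A,\mathcal B)$ given by Lemma 4.4. Lemma 3.2(i) yields $\mathcal L'c(z)\le\mathcal Lc(z)$, and the claims follow.

(ii) Let $(z_n,\mathcal A_n,\mathcal B_n)\to(z,\mathcal A,\mathcal B)$ with $z\in G$. Apply (i) and Lemma 4.2(ii) with $n$ fixed. This gives $h_n<1/n$ such that
$$h_n^{-1}\big[\mathcal C_c(\delta_{x_n}e^{h_n\mathcal A_n},\delta_{y_n}e^{h_n\mathcal B_n})-c(z_n)\big]$$
is within $1/n$ of $\theta_c^\Lambda(z_n;\mathcal A_n,\mathcal B_n)$. By the same two results, the displayed quantity tends to $\theta_c^\Lambda(z;\mathcal A,\mathcal B)$. This proves continuity.

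Now let $z$ be arbitrary. By Lemma 3.2 and the continuity just proved, every sequence $\mathcal L_n\in\mathcal K(z_n;\mathcal A_n,\mathcal B_n)$ has a weak limit point in $\mathcal K(z;\mathcal A,\mathcal B)$. Taking maximizers of $\mathcal Lf(z_n)$ gives upper semicontinuity of $g_f$. ∎

## 5. Optimal Markovian Couplings and Strong Duality for Lévy-type Generators

### 5.1. From one-step couplings to a Markov process

Let $\Omega$ be the product of two copies of the Skorokhod space $D([0,\infty);\mathbb R^d)$, with the product topology and the canonical filtration. The strong Markov property refers to finite stopping times of this filtration.

**Proposition 5.1.** *Let $S_h$, $0<h\le1$, be Borel kernels with $\delta_zS_h\in\Gamma(\delta_xP_h,\delta_yQ_h)$. Consider countably many pairs $(f,g)$, where $f\in C_b(\mathbb R^{2d})$ and $g$ is bounded and upper semicontinuous for $\mathsf d_{\mathcal A}+\mathsf d_{\mathcal B}$. Assume for each pair that $S_hf-f\le C_fh$, and that*
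$$\limsup_n\,h_n^{-1}(S_{h_n}f-f)(z_n)\le g(z)\tag{5.1}$$
*whenever $(h_n,z_n)$ approaches $z$ regularly.*

*Let $\mathfrak C(z)$ be the set of immersion couplings on $\Omega$, started at $z$, under which all the processes $f(Z_t)-\int_0^tg(Z_s)ds$ are supermartingales. Then there is a Borel strong Markov family $\mathbf P^z\in\mathfrak C(z)$ such that $\mathbf P^z$ minimizes $\mathbf E\int_0^\infty e^{-t}(1\wedge|X_t-Y_t|)dt$ over $\mathfrak C(z)$.*

*Proof.* Each $g$ is a decreasing limit of bounded functions that are Lipschitz for $\mathsf d_{\mathcal A}+\mathsf d_{\mathcal B}$. Replacing $g$ by all of these preserves the hypotheses and the sets $\mathfrak C(z)$. So we assume that every $g$ is Lipschitz.

*Step 1: compactness and measurability.* The set $\Gamma(\mathbb P^x,\mathbb Q^y)$ is weakly compact and contains $\mathfrak C(z)$. Let $a,b$ be Borel maps from the Skorokhod space to separable metric spaces, and let $\Phi$ be bounded and continuous. Then
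$$\mathbf P\mapsto\mathbf E\,\Phi(a(X),b(Y))\quad\text{is continuous on }\Gamma(\mathbb P^x,\mathbb Q^y).\tag{5.2}$$
Indeed, by Lusin's theorem the integrand is continuous on a product of compact sets whose complement has small mass under all couplings. Extend it from this product by Tietze's theorem.

A law with $Z_0=z$ belongs to $\mathfrak C(z)$ exactly when
$$\begin{gathered}\mathbf E\big[\Xi\,(\varphi(X_t)-P_{t-s}\varphi(X_s))\big]=\mathbf E\big[\Xi\,(\varphi(Y_t)-Q_{t-s}\varphi(Y_s))\big]=0,\\ \mathbf E\Big[\Xi\Big(f(Z_t)-f(Z_s)-\int_s^tg(Z_r)dr\Big)\Big]\le0.\end{gathered}\tag{5.3}$$
Here $s<t$, $\varphi\in C_c^\infty$, and $\Xi=1_A(X)1_B(Y)$ with $A,B$ determined by the paths up to time $s$. By right continuity and a monotone class argument, countably many of these conditions suffice. Thus $\mathfrak C$ has a Borel graph. By (5.2) and dominated convergence in $r$, the expectations in (5.3) are continuous on $\Gamma(\mathbb P^x,\mathbb Q^y)$. Hence $\mathfrak C(z)$ is compact.

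*Step 2: $\mathfrak C(z)$ is nonempty.* Let $U$ be uniform on $[0,h)$ and put $t_j=U+jh$ for $j\ge0$. Run $X$ and $Y$ independently until $t_0$. Given the past at $t_j$, draw $Z_{t_{j+1}}$ from $S_h(Z_{t_j},\cdot)$. Fill in each coordinate on $[t_j,t_{j+1}]$ independently, using its own conditional path law given the endpoints.

Given $U$ and the joint past at a grid time, each coordinate continues with its correct Markov law. In particular, the law $\mathbf P_h$ of $Z$ lies in $\Gamma(\mathbb P^x,\mathbb Q^y)$. Because the grid is shifted uniformly,
$$\mathbf E\,h\sum_{t_j<t}\phi(X_{t_j})=\int_0^tP_r\phi(x)\,dr\tag{5.4}$$
for bounded Borel $\phi$, and likewise for $Y$.

Fix a pair $(f,g)$ and put $\Delta_h=(h^{-1}(S_hf-f)-g)^+$. These functions are uniformly bounded. Let $F,F'$ be compact sets given by Lemma 4.3 for $X$ and $Y$. If $h_n\to0$ and $z_n$ converges in $F\times F'$, then $(h_n,z_n)$ is a regular approach. So (5.1) shows that $\Delta_h\to0$ uniformly on $F\times F'$. Together with (5.4), this gives
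$$\mathbf E\,h\sum_{t_j<t}\Delta_h(Z_{t_j})\to0\qquad(h\to0).$$
By (5.4) and Lemma 4.3 we also have
$$\mathbf E\sum_{t_j<t}\int_{t_j}^{t_{j+1}}|g(Z_r)-g(Z_{t_j})|\,dr\le\operatorname{Lip}(g)\int_0^t\big[P_re_h^{\mathcal A}(x)+Q_re_h^{\mathcal B}(y)\big]dr\to0.$$

Let $s',t'$ be the first grid times not before $s,t$. Summing the inequality $S_hf-f\le h(g+\Delta_h)$ along the grid, we obtain
$$\mathbf E\Big[\Xi\Big(f(Z_{t'})-f(Z_{s'})-\int_{s'}^{t'}g(Z_r)dr\Big)\Big]\le o(1).$$
Also $\mathbf E[\Xi\,\varphi(X_{s'+t-s})]=\mathbf E[\Xi\,P_{t-s}\varphi(X_{s'})]$, and likewise for $Y$. The marginal path laws do not depend on $h$, the paths are right continuous, and $f,\varphi,P_{t-s}\varphi,Q_{t-s}\varphi\in C_b$. So removing the primes costs $o(1)$. Thus $\mathbf P_h$ satisfies (5.3) up to $o(1)$. By Step 1, every limit point of $\mathbf P_h$ lies in $\mathfrak C(z)$.

*Step 3.* Krylov's selection, carried out in Appendix A, now gives the required family. ∎

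To apply the proposition we need a uniform bound.

**Lemma 5.2.** *Let $f\in C_c^\infty(B_R\times B_R)$. For all $z$, $h>0$, $\mathcal L\in\Gamma^\Lambda(\mathcal A(x),\mathcal B(y))$ and $\gamma\in\Gamma(\delta_xP_h,\delta_yQ_h)$,*
$$|\mathcal Lf(z)|+h^{-1}|\langle\gamma,f\rangle-f(z)|\le C_R\|f\|_{C^2}.$$

*Proof.* We find $\varphi\oplus\psi\ge f$ with equality at $z$. If $|x|>2R$, take $\varphi=\|f\|_\infty\chi_R$ and $\psi=0$. The case $|y|>2R$ is symmetric. Otherwise take
$$\varphi(x+u)=f(z)+\chi(u)\,u\cdot\nabla_xf(z)+C\|f\|_{C^2}\big(\chi(u)|u|^2+1-\chi(u)\big),$$
and define $\psi$ likewise, without the term $f(z)$. Up to additive constants, $\varphi$ and $\psi$ are supported in $B_{2R+3}$ and have $C^2$ norm at most $C_R\|f\|_{C^2}$. Now (4.1), (A1) and the marginal conditions give the upper bounds. Apply the same argument to $-f$. ∎

### 5.2. Construction of the coupling and proof of Theorem 2.7

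For a continuous cost that is bounded below, optimal plans can be chosen measurably in the marginals [24, Corollary 5.22]. Apply this to $c+C\,V\oplus V\ge0$, which has the same optimal plans as $c$. We obtain Borel kernels $S_h$ such that $\delta_zS_h$ is a $c$-optimal coupling of $\delta_xP_h$ and $\delta_yQ_h$.

Let $\mathcal D\subset C_c^\infty(\mathbb R^{2d})$ be a countable $\mathbb Q$-vector space such that every function in $C_c^\infty$ is a $C^2$ limit of elements of $\mathcal D$ with a common compact support. Write $\mathcal K(z)$ and $g_f(z)$ for the objects of Section 3 evaluated at $\mathcal A(x),\mathcal B(y)$.

The pairs $(f,g_f)$, $f\in\mathcal D$, satisfy the hypotheses of Proposition 5.1. The bounds come from Lemma 5.2, and upper semicontinuity from Proposition 4.5(ii). Condition (5.1) follows from Lemma 4.2(i), Proposition 4.5(i) and Lemma 3.2(i). Let $\mathbf P_*^z$ be the resulting family and $T^*$ its semigroup.

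The injective affine map $\mathcal L\mapsto(\mathcal Lf(z))_{f\in\mathcal D}$ sends $\mathcal K(z)$ to a compact convex subset of $\mathbb R^{\mathcal D}$. Any point outside this set is strictly separated from it by a finite rational combination of coordinates. The image is therefore
$$\{a\in\mathbb R^{\mathcal D}:\ f\mapsto a_f\text{ is }\mathbb Q\text{-linear and }a_f\le g_f(z)\text{ for all }f\in\mathcal D\}.\tag{5.5}$$

*Proof of Theorem 2.7.* Let $(h_n,z_n)$ approach $z\in\mathbb R^{2d}$ regularly, and let $\gamma_n$ be the law of $Z_{h_n}-z_n$ under $\mathbf P_*^{z_n}$. By Lemmas 4.2(i) and 3.2(ii), every subsequence of $[\gamma_n/h_n]$ has a weak limit point $\mathcal L$. For $f\in\mathcal D$, the supermartingale property gives
$$\mathcal Lf(z)\le\limsup_n\frac1{h_n}\int_0^{h_n}T_s^*g_f(z_n)\,ds\le g_f(z).$$
The second inequality holds because $g_f$ is bounded and upper semicontinuous and the approach is regular. By (5.5),
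$$\text{every weak limit point of }[\gamma_n/h_n]\text{ lies in }\mathcal K(z).\tag{5.6}$$
If $z\in G$, Lemma 3.2(i) now gives $h_n^{-1}(T_{h_n}^*c-c)(z_n)\to\theta_c^\Lambda(z)$.

For regular $z\in G$ we may take $z_n=z$ and any $h_n\to0$. This identifies the limit in (2.1) and gives $\theta_c(z)\le\theta_c^\Lambda(z)$. Propositions 4.5(i) and 3.3 give $\omega_c^\pm(z)=\theta_c^\Lambda(z)=\omega_c'(z)$. Since $\omega_c^-\le\theta_c$, (2.1) follows.

If the coefficients are continuous, (4.3) shows that all sequences $h_n\to0$, $z_n\to z$ are regular approaches. With Proposition 4.5(ii), this proves the last assertion. ∎

### 5.3. Identification of the generator: proof of Theorem 2.6

Let $E$ be the Borel set of regular $z$ at which $n(T_{1/n}^*f-f)(z)$ converges for every $f\in\mathcal D$. By (5.6), these limits define an element $\mathcal J_*(z)\in\mathcal K(z)$. For $z\notin E$, take a Borel selection from the compact sets (5.5), which exists by the theorem quoted in Appendix A. Then $\mathcal J_*(z)\in\mathcal K(z)$ everywhere, and Proposition 3.3 gives (ii). By Lemma 5.2 and density, $\mathcal J_*f$ is bounded and Borel for all $f\in C_c^\infty$.

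Now let $Z$ be any immersion coupling, and let $f\in\mathcal D$. By Lemma 5.2, both $\pm f(Z_t)-C_ft$ are supermartingales. By uniqueness in the Doob–Meyer decomposition, the compensator of $f(Z)$ is Lipschitz. So there is a bounded progressive process $a^f$ such that $f(Z_t)-\int_0^ta_s^fds$ is a martingale. Lebesgue differentiation and conditional dominated convergence show that, for almost every $t$, almost surely
$$n\,\mathbf E[f(Z_{t+1/n})-f(Z_t)\mid\mathcal F_t]\to a_t^f\qquad\text{for all }f\in\mathcal D.\tag{5.7}$$
By Lemma 4.3 we may also assume that $Z_t$ is regular. Apply Lemmas 4.2(i) and 3.2(ii) to the conditional laws of $Z_{t+1/n}-Z_t$. We obtain $\mathcal L_t\in\Gamma^\Lambda(\mathcal A(X_t),\mathcal B(Y_t))$ with $a_t^f=\mathcal L_tf(Z_t)$ for all $f\in\mathcal D$. By density and Lemma 5.2,
$$f(Z_t)-\int_0^t\mathcal L_sf(Z_s)\,ds\quad\text{is a martingale for all }f\in C_c^\infty.\tag{5.8}$$
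Under $\mathbf P_*^z$, (5.7) says that $Z_t\in E$ and $\mathcal L_t=\mathcal J_*(Z_t)$. This proves (i).

For (iii), note that $\|\mathcal L_s\|$ is uniformly bounded for $s<\tau$, by the marginal condition. Applying (5.8) to $\chi_RV$ and using Fatou's lemma gives $\mathbf EV(Z_{t\wedge\tau})<\infty$. Choose $f_j\in C_c^\infty$ with $|f_j|\le CV$, converging to $c$ pointwise and in $C^2$ near $\bar O$. By dominated convergence,
$$c(Z_{t\wedge\tau})-\int_0^{t\wedge\tau}\mathcal L_sc(Z_s)\,ds$$
is a martingale. For almost every $s<\tau$ we have $\mathcal L_sc(Z_s)\ge\theta_c^\Lambda(Z_s)$, with equality under $\mathbf P_*^z$. This proves (iii).

In case (iv), $\mathcal K(x,x)$ contains the diagonal Lévy coupling. Applying (A1) to $x\mapsto f(x,x)$ shows that the law of $(X,X)$ lies in $\mathfrak C(x,x)$. The minimum in Proposition 5.1 is therefore zero, and $X=Y$ under $\mathbf P_*^{(x,x)}$. ∎

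## 6. Power Costs: Proof of Theorem 2.10

Let $\mathcal A,\mathcal B\in\mathcal G_p^\Lambda(\mathbb R^d)$, $q(\xi)=|\xi|^p/p$ and $c=c_p$. All points are regular. Take $G=\mathbb R^{2d}$ if $p\ge2$, and $G=\{x\ne y\}$ otherwise.

On $G$, Theorem 2.7 gives (2.1). For a Lévy coupling $\mathcal L$ and $z\in G$, Lemmas 4.2(ii) and 3.2(i) give $t^{-1}(e^{t\mathcal L}c-c)(z)\to\mathcal Lc(z)$. So the minimizer in Proposition 3.3 attains the value at $z$. For part (i), only the diagonal with $p<2$ remains.

### 6.1. The diagonal for $0<p<2$

Let $\mathcal S$ be the convex set of smooth functions $k=O(V)$ on $\mathbb R^d$ with $k\le q$ and $k(0)=0$. For $\mathcal L\in\Gamma^\Lambda(\mathcal A,\mathcal B)$, let $D_t=X_t-Y_t$ be the difference process started at $0$, and let $\mathcal L^D$ be its generator. Put
$$N(\mathcal L)=\sup_{k\in\mathcal S}\mathcal L^Dk(0)\in[0,\infty].$$

**Lemma 6.1.** *If $N(\mathcal L)<\infty$, there is a continuous function $b$ with $0\le b\le CV$ and $b(0)\le N(\mathcal L)$ such that*
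$$\mathbb Eq(\xi+D_t)-q(\xi)\le\int_0^t\mathbb E\,b(\xi+D_s)\,ds\qquad\text{for all }\xi,t.\tag{6.1}$$

*Proof.* Let $a$ and $\varrho$ be the diffusion matrix and Lévy measure of $D$. The functions $q_\varepsilon(u)=\frac1p|u|^2(\varepsilon^2+|u|^2)^{p/2-1}$ lie in $\mathcal S$ and increase to $q$ as $\varepsilon\searrow0$. Since
$$\mathcal L^Dq_\varepsilon(0)=\tfrac1p\varepsilon^{p-2}\operatorname{tr}a+\langle\varrho,q_\varepsilon\rangle,$$
we get $a=0$ and $\langle\varrho,q\rangle\le N(\mathcal L)$.

Suppose $p>1$. Then $\nabla q$ is $(p-1)$-Hölder, so $|q(\xi+u)-q(\xi)-u\cdot\nabla q(\xi)|\le C|u|^p$. The same bound holds for mollifications of $q$. Dynkin's formula for these mollifications and dominated convergence give (6.1) with
$$b(\xi)=\Big(\mathbb ED_1\cdot\nabla q(\xi)+\int[q(\xi+u)-q(\xi)-u\cdot\nabla q(\xi)]\,\varrho(du)\Big)^+.$$
This function is continuous and $O(V)$, and $b(0)=\langle\varrho,q\rangle$.

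Suppose $p\le1$. Then $D_t=mt+\sum_{s\le t}\Delta D_s$ for some $m\in\mathbb R^d$. Let $e\in\mathbb R^d$ be arbitrary if $p<1$, and satisfy $|e|\le1$ if $p=1$. For small $\varepsilon$, the function
$$k_\varepsilon(u)=\chi_\varepsilon(u)\,e\cdot u+(1-\chi_\varepsilon(u))\,q(u)$$
lies in $\mathcal S$ and satisfies $|k_\varepsilon|\le q$. Moreover $\mathcal L^Dk_\varepsilon(0)\to e\cdot m+\langle\varrho,q\rangle$. Hence $|m|+\langle\varrho,q\rangle\le N(\mathcal L)$, with $m=0$ if $p<1$. Since $q$ is subadditive, (6.1) holds with $b\equiv N(\mathcal L)$. ∎

By Lemma 3.2, $\Gamma^\Lambda(\mathcal A,\mathcal B)$ is a compact convex subset of $\mathbb R^{\mathcal D}$, on which each map $\mathcal L\mapsto\mathcal L^Dk(0)$ is affine and continuous. Fan's theorem [6] permits exchanging minimum and supremum for a convex–concave function that is lower semicontinuous in the minimized variable, when that variable ranges over a compact set. Applying it, and then Proposition 3.3 to the smooth costs $k(x-y)$, we get
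$$N_*:=\min_{\mathcal L}N(\mathcal L)=\sup_{k\in\mathcal S}\min_{\mathcal L}\mathcal L^Dk(0)\le\omega_c'(x,x)\le\omega_c^-(x,x).$$
The first inequality holds because a pair admissible for $k(x-y)$ at a diagonal point is admissible for $c$. The second follows by integrating an admissible pair against any coupling.

If $N_*=\infty$, every term in (2.1) is infinite on the diagonal, for every coupling. Otherwise take a minimizer $\mathcal L$ and its function $b$. Since $\mathbb EV(D_s)\to1$, we have $\mathbb Eb(\xi'+D_s)\to b(\xi)$ as $(s,\xi')\to(0,\xi)$. By (6.1), $\limsup t^{-1}e^{t\mathcal L}c(x,x)\le N_*$. Therefore $\omega_c'=\omega_c^\pm=\theta_c=N_*$ on the diagonal, and $\mathcal L$ attains this value.

It remains to attain it with a coupling that is also optimal on $G$. In the construction of §5.2, add the pairs
$$f=c\wedge M,\qquad g=b(x-y)\,1_{\{c\le M\}},\qquad M\in\mathbb N.$$
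By (6.1) and the optimality of $S_h$,
$$(S_hf-f)(z)\le1_{\{c(z)\le M\}}\int_0^h\mathbb Eb(x-y+D_s)\,ds.$$
So Proposition 5.1 still applies, and the proof of Theorem 2.7 is unchanged. The new supermartingales give $\limsup t^{-1}T_t^*(c\wedge M)(x,x)\le N_*$. Given $R>|x|$, we have $(c-M)^+\le C\,V_R\oplus V_R$ for large $M$, with $C$ independent of $R$. Hence
$$\limsup_{t\searrow0}t^{-1}T_t^*c(x,x)\le N_*+C\big(\mathcal AV_R(x)+\mathcal BV_R(x)\big).$$
Letting $R\to\infty$ proves part (i). ∎

### 6.2. The cases $p=2$ and $d=1$

For $p=2$, properties (a) and (b) are [9, Theorem 2.28]. For $d=1$ and $p\ge1$ we pass to the limit in the stepwise quantile coupling, whose discrete-time optimality goes back to Rüschendorf [19].

Let $\gamma_h$ be the quantile coupling of $\delta_0P_h$ and $\delta_0Q_h$. It minimizes the expectation of every convex function of the difference. Put $R_hk(\xi)=\int k(\xi+u-v)\,\gamma_h(du,dv)$. This operator preserves the class of nonnegative convex $O(V)$ functions. For such $k$ and any Markovian coupling $T$, we have $T_h[k(x-y)]\ge(R_hk)(x-y)$. Iterating,
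$$T_{jh}c(z)\ge R_h^jq(x-y).$$

By Lemmas 4.2(ii) and 3.2(ii), there are $h_n\to0$ with $[\gamma_{h_n}/h_n]\rightharpoonup\mathcal L_*\in\Gamma^\Lambda(\mathcal A,\mathcal B)$. By Lemma 3.2(i), the characteristic function of $\gamma_{h_n}$ is $1+h_n\Psi_{\mathcal L_*}+o(h_n)$. With $j_n=\lceil t/h_n\rceil$, the convolution powers $\gamma_{h_n}^{*j_n}$ therefore converge weakly to $\delta_0e^{t\mathcal L_*}$. By Minkowski's inequality and the marginal condition, $t\mapsto T_tc(z)$ is continuous. Thus
$$e^{t\mathcal L_*}c(z)\le\liminf_nR_{h_n}^{j_n}q(x-y)\le T_tc(z).$$
So $\mathcal L_*$ has minimal growth. Comparison with the coupling from part (i) shows that it is $c$-optimal.

### 6.3. The case $p\ne2$, $d\ge2$

Let $X$ and $Y$ be rate-one Poisson processes with jumps $e_1$ and $-e_2$. Under a Markovian coupling $T$, the process started at $z$ stays in a countable set, and $T_t(z',\{z'\})\ge1-2t$ for all $z'$. It is therefore a Markov chain with bounded rates. By the marginal condition, at $z$ both coordinates jump together at some rate $r(z)\in[0,1]$, and each jumps alone at rate $1-r(z)$. Constant functions $r$ give the Lévy couplings.

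Write $\xi=x-y$ and $\Delta_ik=k(\cdot+e_i)-k$. Then
$$\frac d{dt}\Big|_{t=0}T_tc(z)=\big(\Delta_1q+\Delta_2q+r(z)\,\Delta_1\Delta_2q\big)(\xi).$$
With $\phi(s)=s^{p/2}/p$, $s=|\xi|^2$, $a=2\xi_1+1$ and $b=2\xi_2+1$, we have
$$\Delta_1\Delta_2q(\xi)=\phi(s+a+b)-\phi(s+a)-\phi(s+b)+\phi(s).$$
By strict convexity or concavity of $\phi$, this has the sign of $(p-2)ab$. So a $c$-optimal coupling must satisfy
$$r=0\ \text{ where }(p-2)ab>0,\qquad r=1\ \text{ where }(p-2)ab<0.\tag{6.2}$$

*Failure of (a).* The chain never returns to a state it has left, so $T_t(z,\{z\})=e^{-(2-r(z))t}$. Let $f\in C_c(B_{1/2}(z_0))$ equal $1$ on $B_{1/4}(z_0)$. Then $T_tf(z)=T_t(z,\{z\})$ on $B_{1/4}(z_0)$. For a Feller coupling, $r$ is therefore continuous. This contradicts (6.2).

*Failure of (b).* A coupling of minimal growth is $c$-optimal, so it satisfies (6.2). Let $r_+$ be the value of $r$ on $\{a>0,b>0\}$, and put $r_-=1-r_+$. Start from $\xi=(-\frac12-\varepsilon)e_1$ with $0<\varepsilon<1$. The coupling uses $r_-$ until $X$ first jumps, and $r_+$ afterwards. In particular, the law of its increments does not depend on $\varepsilon$.

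Let $L_t$ be the semigroup of the difference process under the Lévy coupling $r\equiv r_+$. It commutes with $\Delta_1$ and $\Delta_2$, so Duhamel's formula gives
$$T_tc(z)-L_tq(\xi)=\int_0^t\mathbf E\Big[1_{\{X_s=x\}}\,L_{t-s}\big[(r_--r_+)\Delta_1\Delta_2q\big](X_s-Y_s)\Big]ds.$$
The function $(r_--r_+)\Delta_1\Delta_2q$ is nonnegative on $\{a\ge0,b>0\}$, and is positive there when $a>0$. By dominated convergence, for each $t>0$ the right side has a strictly positive limit as $\varepsilon\searrow0$. For small $\varepsilon$, a Lévy coupling thus does strictly better at time $t$, a contradiction. This completes the proof of Theorem 2.10. ∎

## 7. Two Optimality Gaps: Proof of Proposition 2.9

Veysseire [22, Example 8] gave a deterministic flow with $\omega_c^-<\omega_c^+$. In the examples below the derivative of the transport cost exists, but no Markovian coupling reaches it.

*(i)* Let $Y$ be Brownian motion. Let $X$ be the parabolic Azéma martingale [5], that is, the Markov martingale with $X_t^2=x^2+t$. Its Feller semigroup is
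$$P_t\varphi(x)=\tfrac12\Big(1+\frac xr\Big)\varphi(r)+\tfrac12\Big(1-\frac xr\Big)\varphi(-r),\qquad r=\sqrt{x^2+t}.$$
For $\varphi\in C_c^\infty$, differentiation at $t=0$ gives
$$\mathcal A\varphi(x)=\frac{\varphi(-x)-\varphi(x)+2x\varphi'(x)}{4x^2}\quad(x\ne0),\qquad\mathcal A\varphi(0)=\tfrac12\varphi''(0).$$
This function lies in $C_0$, so $\varphi$ is in the domain of the generator. For $p=2$, the norm $\|\mathcal A(x)\|$ is bounded and $\mathcal AV=1$. Thus Definition 2.1 holds.

Since $\mathcal A(0)=\mathcal B$, Proposition 3.3 gives $\omega_{c_2}'(0)=0$. Started from $0$, $X_t$ is uniform on $\{\pm\sqrt t\}$. With $\zeta$ standard normal, the quantile coupling gives
$$\mathcal C_{c_2}(\delta_0P_t,\delta_0Q_t)=\tfrac t2\,\mathbb E(|\zeta|-1)^2=t\big(1-\sqrt{2/\pi}\big).$$

The process $X$ has finite variation. Indeed, it moves at speed $1/(2\sqrt s)$ between jumps, and its expected total jump size up to time $t$ is $\int_0^t\frac{2\sqrt s}{4s}ds=\sqrt t$. Under any Markovian coupling, $X$ and $Y$ are square-integrable martingales in a common filtration. One has finite variation and the other is continuous, so they are orthogonal. Hence $T_tc_2(0)=t$, and $\theta_{c_2}(0)=1$.

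*(ii)* Identify $\mathbb R^2$ with $\mathbb C$, and let $\Phi(x)=x^2/|x|$, with $\Phi(0)=0$. This map preserves $\mathcal N(0,tI)$. Choose a smooth $0$-homogeneous function $\vartheta:\mathbb R^4\setminus\{0\}\to[0,1]$ that equals $1$ on $\{|x|=|y|\}$ and vanishes near $\{x=0\}$. Put
$$c(x,y)=\vartheta\,|y-\Phi(x)|^2+2(1-\vartheta)(|x|^2+|y|^2).$$
This cost is $2$-homogeneous and smooth off the origin, so its gradient is Lipschitz. It vanishes on the graph of $\Phi$, so $\omega_c^\pm(0)=0$. It also satisfies $c\ge|y-\Phi(x)|^2$.

Since $\Phi$ is even and centered, its Hermite expansion has no terms of degree below two. Therefore $\|P_{t-s}\Phi(X_s)\|_2\le(s/t)\sqrt{2t}$. Under a Markovian coupling started at $0$, condition on $Z_s$ with $s=t/4$ to get
$$\|Y_t-\Phi(X_t)\|_2\ge\|Y_s\|_2-\|P_{t-s}\Phi(X_s)\|_2\ge\tfrac14\sqrt{2t}.$$
Thus $T_tc(0)\ge t/8$. ∎

## Appendix A. Markov Selection

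We complete Step 3 of Proposition 5.1, following [13] and [21, §12.2]. We use the Arsenin–Kunugui theorem [10, Theorem 18.18]: a Borel subset of a product of Polish spaces with compact sections has a Borel projection and a Borel selection.

The family $\mathfrak C$ has nonempty compact values and a Borel graph. For $\mathbf P\in\mathfrak C(z)$ and a finite stopping time $\tau$, it also has two stability properties:

- **(a)** the conditional law $\mathbf P_\omega$ of $Z_{\tau+\cdot}$ given $\mathcal F_\tau$ lies in $\mathfrak C(Z_\tau)$ almost surely;
- **(b)** following $\mathbf P$ until $\tau$, and then a Borel selection of $\mathfrak C$ started at $Z_\tau$, gives a law in $\mathfrak C(z)$.

To check these, note that $\mathfrak C$ is defined by countably many locally bounded right-continuous martingales and supermartingales. They are $f(Z_s)-\int_0^sg(Z_r)dr$, the processes $s\mapsto P_{(t-s)^+}\varphi(X_{s\wedge t})$ with $t$ rational, and their analogues for $Y$. By optional stopping, such a process is a (super)martingale exactly when it is one up to $\tau$ and, under almost every conditional law, after $\tau$; compare [21, Theorem 1.2.10]. After the shift, the horizons $t-\tau$ form a dense set. This suffices, because $\|P_t\varphi-P_{t'}\varphi\|_\infty\le\|\mathcal A\varphi\|_\infty|t-t'|$.

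Enumerate the pairs $(\lambda_m,\phi_m)$, where $\lambda_m$ is a positive rational and $\phi_m$ belongs to a countable measure-determining subset of $C_b(\mathbb R^{2d})$. Begin with $\lambda_1=1$ and $\phi_1=1\wedge|x-y|$. The functionals $I_m=\int_0^\infty e^{-\lambda_mt}\phi_m(Z_t)dt$ are bounded and continuous on $\Omega$. Put $\mathfrak C_0=\mathfrak C$. Let $v_m(z)$ be the minimum of $\mathbf EI_m$ over $\mathfrak C_{m-1}(z)$, and let $\mathfrak C_m(z)$ be the set of minimizers.

We claim that $\mathfrak C_m$ inherits all the above properties from $\mathfrak C_{m-1}$. Its values are nonempty and compact. Each set $\{v_m\le a\}$ is the projection of a Borel set with compact sections, so $v_m$ and the graph of $\mathfrak C_m$ are Borel. Let $\mathbf P\in\mathfrak C_m(z)$, and let $\mathbf P'\in\mathfrak C_{m-1}(z)$ be obtained as in (b) from a Borel selection of $\mathfrak C_m$. Then
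$$0\ge\mathbf EI_m-\mathbf E'I_m=\mathbf E\big[e^{-\lambda_m\tau}\big(\mathbf E_\omega I_m-v_m(Z_\tau)\big)\big].$$
The integrand is nonnegative by (a) for $\mathfrak C_{m-1}$. It therefore vanishes almost surely, which proves both (a) and (b) for $\mathfrak C_m$.

The intersection $\mathfrak C_\infty(z)=\bigcap_m\mathfrak C_m(z)$ is nonempty, has a Borel graph, and satisfies (a). By uniqueness of Laplace transforms and right continuity, its elements have the same one-dimensional distributions. By (a), they have the same finite-dimensional distributions. Hence $\mathfrak C_\infty(z)$ consists of a single law $\mathbf P^z$, which is Borel in $z$. Property (a) is its strong Markov property. ∎

## References

1. A. Alfonsi, J. Corbetta and B. Jourdain. Evolution of the Wasserstein distance between the marginals of two Markov processes. *Bernoulli* 24, 2018.
2. B. Böttcher, R. Schilling and J. Wang. *Lévy Matters III*. Lecture Notes in Math. 2099, Springer, 2013.
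3. M.-F. Chen. Optimal Markovian couplings and applications. *Acta Math. Sinica (N.S.)* 10, 1994.
4. M.-F. Chen and S.-F. Li. Coupling methods for multidimensional diffusion processes. *Ann. Probab.* 17, 1989.
5. M. Émery. On the Azéma martingales. *Séminaire de Probabilités XXIII*, 1989.
6. K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39, 1953.
7. N. Guillen, C. Mou and A. Święch. Coupling Lévy measures and comparison principles for viscosity solutions. *Trans. Amer. Math. Soc.* 372, 2019.
8. J. Jacod and J. Mémin. Sur un type de convergence intermédiaire entre la convergence en loi et la convergence en probabilité. *Séminaire de Probabilités XV*, 1981.
9. W. Y. Kang and T. S. Lim. On optimal Markovian couplings of Lévy processes. arXiv:2509.23086, 2025.
10. A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
11. W. S. Kendall, M. B. Majka and A. Mijatović. Optimal Markovian coupling for finite activity Lévy processes. *Bernoulli* 30, 2024.
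12. V. N. Kolokoltsov. The Lévy–Khintchine type operators with variable Lipschitz continuous coefficients generate linear or nonlinear Markov processes and semigroups. *Probab. Theory Related Fields* 151, 2011.
13. N. V. Krylov. On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes. *Math. USSR Izv.* 7, 1973.
14. F. Kühn. Existence of (Markovian) solutions to martingale problems associated with Lévy-type operators. *Electron. J. Probab.* 25, 2020.
15. M. Liang, R. L. Schilling and J. Wang. A unified approach to coupling SDEs driven by Lévy noise and some applications. *Bernoulli* 26, 2020.
16. T. S. Lim and R. S. Ooi. Optimal couplings of Lévy processes in the class of immersion couplings. arXiv:2606.24290, 2026.
17. E. Mariucci and M. Reiß. Wasserstein and total variation distance between marginals of Lévy processes. *Electron. J. Stat.* 12, 2018.
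18. M.-K. von Renesse and K.-T. Sturm. Transport inequalities, gradient estimates, entropy and Ricci curvature. *Comm. Pure Appl. Math.* 58, 2005.
19. L. Rüschendorf. The Wasserstein distance and approximation theorems. *Z. Wahrsch. Verw. Gebiete* 70, 1985.
20. V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.
21. D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.
22. L. Veysseire. Coarse Ricci curvature for continuous-time Markov processes. arXiv:1202.0420, 2012.
23. L. Veysseire. Improved spectral gap bounds on positively curved manifolds. Preprint, 2011.
24. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
25. S. Y. Zhang. Existence and application of optimal Markovian coupling with respect to non-negative lower semi-continuous functions. *Acta Math. Sin. (Engl. Ser.)* 16, 2000.
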